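# Design-corrected local polynomial smoothers and their minimax efficiencies under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan (1993) showed that a local linear smoother estimates a regression function at a point $x_0$ with asymptotic minimax efficiency at least 89.6% under a second-order Taylor constraint. He conjectured that a general theory lies behind this bound. We give such a theory for random designs in $\mathbb R^d$ with an unknown $\alpha$-Hölder density, bounded below at $x_0$, and errors of bounded conditional variance. Consider a convex class, bounded at $x_0$, whose modulus of continuity is regular with exponent $p$ and has rapidly decaying extremal differences. Suppose its members are uniformly within $o(|x-x_0|^{\gamma_*})$ of polynomials of a fixed degree, where $\gamma_*=(pd/2-\alpha)_+/(1-p)$. Then a design-corrected local polynomial smoother attains Fan's upper bound. Its asymptotic efficiency among all estimators is at least 89.4%, and at least 89.6% if $p=4/5$. No smoothness of the regression function is needed away from $x_0$. The exponent $\gamma_*$ cannot be lowered, and $o$ cannot be replaced by $O$.

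*Key words and phrases.* Convex constraints, minimax efficiency, modulus of continuity, nonparametric regression, unknown design density.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has an unknown density $f$. We wish to estimate $m(x_0)=E(Y\mid X=x_0)$ under squared error, and we take $x_0=0$. The efficiency of an estimator is the square root of the ratio of the minimax risk to its maximum risk.

For $d=1$, Fan (1993) studied the class $\mathscr C_2$ in which

$$|m(x)-m(0)-m'(0)x|\le Cx^2/2, \tag{1.1}$$

$|m(0)|\le C^*$, $\operatorname{Var}(Y\mid X)\le B$, $f(0)\ge b$, and $f$ satisfies a Hölder condition of order $\alpha$. His Theorem 4 states that a local linear smoother with the Epanechnikov kernel has asymptotic efficiency at least 89.6%. Its maximum risk is

$$\frac34\,15^{-1/5}C^{2/5}\Big(\frac B{nb}\Big)^{4/5}(1+o(1)). \tag{1.2}$$

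The two halves of that theorem differ in generality. The lower bound holds for convex constraints with a regular modulus of continuity. The upper bound was obtained only for (1.1) and for a Lipschitz constraint, and Section 5.1 of that paper conjectures that it belongs to a general theory.

We extend the theorem in this direction. The numerical efficiency bound stays the same, and the hypotheses are weakened up to a sharp threshold.

1. The upper bound holds for convex constraints with a regular modulus and rapidly decaying extremal differences, under one local condition linking the oscillation of $m$ at $0$ to $\alpha$ (Theorem 2). When $\alpha\ge d/2$, that condition asks only for equicontinuity at $0$, after a polynomial has been removed.
2. In particular, (1.2) and the efficiency 89.6% survive when (1.1) is weakened to $|m(x)+m(-x)-2m(0)|\le Cx^2$. The odd part of $m$ need only be linear up to $O(|x|^\gamma)$, where $\gamma>0$ and $5\alpha+\gamma>2$. If also $\alpha+\gamma<2$, Fan's smoother has asymptotic efficiency zero on this class (Theorem 3).
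3. The local condition is sharp. On its boundary the upper bound can fail by an arbitrarily large factor, and beyond it the rate of convergence can change (Theorem 4). Thus $\alpha$, which has no effect on (1.2), is an essential parameter of the general theory.

Section 2 defines the estimator, and Section 3 bounds its mean squared error. Section 4 contains the minimax results. Their scope and their relation to earlier work are discussed in Section 5. The proofs are in Section 6.

## 2. Design-corrected smoothers

Let $I$ be either $\mathbb R^d$ or a closed ball centered at $0$. In a white-noise model on $I$, an affine estimator of $m(0)$ has mean $a+\int_IKm$ for some number $a$ and kernel $K$. We want to reproduce its bias and variance from regression data.

A local polynomial fit removes the effect of the design on the polynomial part of $m$. The rest of $m$ still interacts with the variation of $f$ across the window. We therefore weight the residuals by an estimate of $1/f$ whose bias is only of order $n^{-\alpha/d}$.

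Choose a bandwidth $h$, integers $D\ge0$ and $J\ge1$, and $0<\eta\le1/(4J+8)$. Set aside $2J+4$ disjoint blocks of $N=\lfloor\eta n\rfloor$ observations. Each auxiliary estimate below uses its own block. The remaining $n'$ observations form the main sample.

*The polynomial.* Let $\hat\ell$ be the least squares polynomial of degree at most $D$, fitted to the observations of one block that have $|X_i|\le h$. Let $\mathbf z(u)$ be the vector of monomials of degree at most $D$, starting with $1$, and put

$$\Gamma=\frac1{Nh^d}\sum_{|X_i|\le h}\mathbf z(X_i/h)\mathbf z(X_i/h)^T,\qquad \Gamma_0=\int_{|u|\le1}\mathbf z(u)\mathbf z(u)^T\,du .$$

The fit is used only on the event $\mathscr E=\{\Gamma\succeq b\Gamma_0/2\}$.

*The weights.* Let $V=\{|x|\le\sqrt h\}$. Let $\check f$ be the fraction of a block that falls in $V$, divided by the volume of $V$, and put $\hat v=1/\max(\check f,b/2)$. Take a bounded, compactly supported kernel $G$ with integral one whose moments of orders $1,\dots,\lceil\alpha\rceil-1$ vanish. Let $\hat f_1,\dots,\hat f_J$ be density estimates of the form

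$$\frac1{N\delta^d}\sum_iG\Big(\frac{X_i-x}\delta\Big) \tag{2.1}$$

with $\delta=(\eta N)^{-1/d}$. Define

$$\hat w(x)=\hat v\sum_{j=0}^J\ \prod_{l=1}^j\big(1-\hat v\hat f_l(x)\big). \tag{2.2}$$

This is a truncated geometric series for $1/f$. Because its factors come from different blocks, their variances create no bias.

*The estimator.* On $\mathscr E$, put

$$\hat m=a+\int_IK\hat\ell+\frac1{n'}\sum_{\text{main sample}}1_V(X_i)K(X_i)\,\hat w(X_i)\big(Y_i-\hat\ell(X_i)\big). \tag{2.3}$$

Off $\mathscr E$, put $\hat m=0$. This estimator is *affine*: it has the form $W_0+\sum W_iY_i$, with coefficients that depend only on the design.

For the rates in Section 4.3 we need a variant. Let $\hat w'$ be an independent copy of $\hat w$, and let $\tilde f$ be (2.1) with a smaller bandwidth $\tilde\delta$. Write $\tilde m$ for (2.3) with $\hat w$ replaced by

$$\tilde w=\hat w+\hat w'-\hat w\hat w'\tilde f. \tag{2.4}$$

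## 3. Asymptotic properties

Put $k=\lceil\alpha\rceil-1$. Let $\|f\|_{(\alpha)}$ be the sum of the supremum norms of the partial derivatives of orders at most $k$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$. The symbol $\|\cdot\|$ denotes the $L_2(I)$ norm.

For a set $\mathscr M$ of Borel functions on $I$, let $\mathscr F(\mathscr M)$ consist of the laws of $(X,Y)$ with

$$m|_I\in\mathscr M,\qquad \operatorname{Var}(Y\mid X)\le B,\qquad f(0)\ge b,\qquad \|f\|_{(\alpha)}\le c .$$

Here $B,b,c,\alpha$ are positive constants. If several versions of $m$ qualify, maximum risks are taken over all of them.

We assume that some density $f_0$ equals $b$ near $0$ and has $\|f_0\|_{(\alpha)}<c$. This is true for all large $c$ and is used only in lower bounds. Densities satisfying Fan's Hölder condition are uniformly bounded, so his designs are included when $c$ is large.

**CONDITION 1.** There are a constant $C^*$ and a bounded nondecreasing function $\Omega$ with the following property. Every $m\in\mathscr M$ has $|m(0)|\le C^*$ and, for some polynomial $\ell$ of degree at most $D$,

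$$|m(x)-\ell(x)|\le\Omega(|x|),\qquad x\in I .$$

The polynomial may depend on $m$, and no further bound is placed on its coefficients. Call a function $H\ge0$ *rapidly decaying* if it is bounded and $\int|u|^jH(u)\,du<\infty$ for every $j\ge0$.

**THEOREM 1.** *Assume Condition 1. Let $h\asymp n^{-\beta}$ with $0<\beta<1/d$, and let $|K(x)|\le h^{-d}H(x/h)$ for a fixed rapidly decaying $H$. Put $\kappa=\min\{1/4,\beta(\alpha\wedge1)/2\}$ and fix $J$ with $\kappa(J+1)\ge\max(\alpha/d,1/2)$. Define*

$$\mu=\sup_{m\in\mathscr M}\Big|a+\int_IKm-m(0)\Big|,\qquad \zeta^2=\Omega(h)^2+\int H(u)\Omega(h|u|)^2du+\frac1{nh^d}.$$

*Then for fixed $\eta$ and all large $n$, uniformly over $\mathscr F(\mathscr M)$,*

$$E(\hat m-m(0))^2\le\big(\mu+O(n^{-\alpha/d}\zeta)\big)^2+(1+A\sqrt\eta)\frac{B\|K\|^2}{nb}+O\Big(\frac{\zeta^2}{nh^d}\Big), \tag{3.1}$$

*where the constant $A$ does not depend on $\eta$. If $n^{-2/d}\le\tilde\delta\le n^{-1/d}$, then also*

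$$E(\tilde m-m(0))^2=O\Big(\mu^2+\tilde\delta^{2\alpha}\zeta^2+\frac1{n^2h^d\tilde\delta^d}\Big). \tag{3.2}$$

The quantity $\mu^2+B\|K\|^2/(nb)$ is the maximum risk of the corresponding white-noise estimator at noise variance $B/(nb)$. The remaining terms in (3.1) are the cost of the unknown random design.

## 4. Asymptotic minimax theory

Let

$$R(n,\mathscr M)=\inf_T\sup_{\mathscr F(\mathscr M)}E(T-m(0))^2,$$

and let $R_A(n,\mathscr M)$ be the same quantity with $T$ restricted to affine estimators.

### 4.1. Modulus of continuity and minimax efficiency

The modulus of continuity of $\mathscr M$ is

$$\omega(\varepsilon)=\sup\{m_1(0)-m_0(0):\ m_0,m_1\in\mathscr M,\ \|m_1-m_0\|\le\varepsilon\}.$$

**CONDITION 2.**

(i) $\mathscr M$ is convex, and differences of its members belong to $L_2(I)$.

(ii) $\omega(\varepsilon)\sim A_0\varepsilon^p$ as $\varepsilon\to0$, for some $A_0>0$ and $0<p<1$. We write $q=1-p$.

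(iii) There is a rapidly decaying $H$ such that, for all small $\varepsilon$, the supremum is attained by a pair whose difference $\Delta=m_1-m_0$ satisfies $|\Delta(x)|\le\varepsilon^pH(\varepsilon^{-2q/d}x)$.

Parts (ii) and (iii) correspond to Fan's regularity condition (4.8). We do not require the rescaled difference to converge, but we do require it to decay. When $I$ is a ball, the integrability in (i) follows from Condition 1.

Put

$$\varepsilon_n=2\sqrt{\frac{pB}{qnb}},\qquad U_n=\frac q4\,\omega^2(\varepsilon_n)\sim\frac{p^pq^q}4\,\omega^2\Big(2\sqrt{\frac B{nb}}\Big).$$

The last expression is the upper bound (5.2) in Fan's conjecture. Define also

$$s=\frac{pd}{2q},\qquad \gamma_*=\Big(s-\frac\alpha q\Big)_+=\frac{(pd/2-\alpha)_+}{q}.$$

Take the extremal pair at $\varepsilon_n$ and let $\bar m=(m_0+m_1)/2$. Let $\omega'$ be the right derivative of the concave function $\omega$. In (2.3), use

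$$K=\frac{\omega'(\varepsilon_n)}{\varepsilon_n}\Delta,\qquad a=\bar m(0)-\int_IK\bar m,\qquad h=\varepsilon_n^{2q/d}, \tag{4.1}$$

with $J$ as in Theorem 1 for $\beta=q/d$.

Finally, let

$$\xi_p=q^{-1}\inf_T\sup_{|t|\le1}E(T(Z)-t)^2,\qquad Z\sim N(t,q/p).$$

This is the ratio of the minimax risk to the affine minimax risk for a bounded normal mean. It satisfies $\xi_p\ge0.8$ [Donoho, Liu and MacGibbon (1990)]. Moreover, $\xi_{4/5}\ge1/1.243>0.896^2$ [Donoho and Liu (1991), Table 1; see Fan (1993), Section 4.3].

**THEOREM 2.** *Assume Conditions 1 and 2, and suppose that*

$$\Omega(t)=o(t^{\gamma_*})\qquad\text{as }t\downarrow0. \tag{4.2}$$

*If $\eta=\eta_n$ tends to zero slowly enough, the estimator given by (2.3) and (4.1) satisfies*

$$\sup_{\mathscr F(\mathscr M)}E(\hat m-m(0))^2\sim R_A(n,\mathscr M)\sim U_n ,$$

*and*

$$\xi_p+o(1)\le R(n,\mathscr M)/U_n\le1+o(1). \tag{4.3}$$

*Its asymptotic efficiency among all estimators is therefore at least $\sqrt{\xi_p}\ge89.4\%$, and at least $89.6\%$ when $p=4/5$.*

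**REMARK 1.** We always have $\gamma_*<s$. A Taylor remainder of order $s$ therefore gives (4.2) for every $\alpha>0$, which explains why $\alpha$ plays no part under (1.1). At the other extreme, if $\alpha\ge pd/2$, then (4.2) says only that $\Omega(t)\to0$.

### 4.2. Bounded symmetric second differences

Let $I$ be the unit ball, and fix $C^*,C,L,s>0$ and $0\le\gamma\le s$. Let $\mathscr S$ consist of the Borel functions with $|m(0)|\le C^*$ such that, for some $\theta\in\mathbb R^d$ and all $x\in I$,

$$|m(x)+m(-x)-2m(0)|\le C|x|^s,\qquad |m(x)-m(-x)-2\theta^Tx|\le2L|x|^\gamma. \tag{4.4}$$

This class is convex. It satisfies Condition 1 with $D=1$ and $\Omega(t)=(C/2+L)(t\wedge1)^\gamma$.

If $\Delta$ is a difference of two members, its even part is at least $\Delta(0)-C|x|^s$. Hence $\|\Delta\|\ge\|(\Delta(0)-C|x|^s)_+\|$. For small $\omega>0$, equality holds for $m_1=-m_0=(\omega-C|x|^s)_+/2$. Thus, for small $\varepsilon$,

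$$\varepsilon^2=\omega(\varepsilon)^{2+d/s}\,C^{-d/s}\int(1-|u|^s)_+^2\,du .$$

Condition 2 follows, with $p=2s/(2s+d)$ and a compactly supported $H$. This agrees with the meaning of $s$ in Section 4.1. For large $n$, the bound $U_n$ depends on neither $\gamma$ nor $L$.

When $d=1$, $s=2$ and $L\ge C/2$, constraint (1.1) implies (4.4). So $\mathscr F(\mathscr S)$ contains $\mathscr C_2$ when $c$ is large. In this case $a=0$, and $K$ is the Epanechnikov kernel with Fan's bandwidth $(15B/(bC^2n))^{1/5}$.

**THEOREM 3.** *Let $d=1$, $s=2$, $0<\gamma\le2$ and $5\alpha+\gamma>2$.*

(i) *Over $\mathscr F(\mathscr S)$, the estimator of Theorem 2 has maximum risk (1.2) and asymptotic efficiency at least $89.6\%$.*

(ii) *If also $\alpha+\gamma<2$, the local linear smoother of Fan's Theorem 4 has maximum risk at least a constant times $n^{-2(\alpha+\gamma)/5}$ over $\mathscr F(\mathscr S)$. Its efficiency then tends to zero.*

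For example, take $\alpha=\gamma=1/2$. The uncorrected smoother has maximum risk at least of order $n^{-2/5}$, while the corrected one keeps both the rate $n^{-4/5}$ and the constant in (1.2).

### 4.3. Sharpness of the threshold

The same classes show that (4.2) cannot be relaxed.

**THEOREM 4.** *Consider $\mathscr S$ for any $d\ge1$ and $s,\alpha>0$.*

(i) *If $\gamma=\gamma_*$, then $R(n,\mathscr S)\asymp U_n$ for each $L$, but*

$$\lim_{L\to\infty}\ \liminf_{n\to\infty}R(n,\mathscr S)/U_n=\infty .$$

(ii) *If $\gamma<\gamma_*$, put*

$$\nu=\frac{4s\alpha}{(2s+d)\alpha+d(s-\gamma)}\quad\text{for }\gamma\le\alpha,\qquad \nu=\frac{2(\alpha+\gamma)}{2\gamma+d}\quad\text{for }\gamma\ge\alpha .$$

*Then $\nu<p$. If $\gamma\ne\alpha$, then $R(n,\mathscr S)\asymp n^{-\nu}$. If $\gamma=\alpha$, the minimax risk lies between constant multiples of $n^{-\nu}(\log n)^{-\nu/2}$ and $n^{-\nu}$.*

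Theorems 2 and 4 together give an exact criterion. Fix $d,\alpha,p$ and $\gamma\ge0$. *The bounds (4.3) hold for every class satisfying Conditions 1 and 2 with $\Omega(t)=O(t^\gamma)$ if and only if $\gamma>\gamma_*$.*

The threshold has a simple interpretation. Over a distance $n^{-1/d}$, the spacing of the design, $f$ can oscillate by $n^{-\alpha/d}$. If $m$ oscillates in step with $f$, with amplitude $h^\gamma$, the product of the two oscillations imitates a signal of height $n^{-\alpha/d}h^\gamma$. At $h\asymp n^{-q/d}$, this is negligible against $\sqrt{U_n}\asymp h^s$ exactly when $\gamma>s-\alpha/q$. Separately, if $\gamma=0$, the oscillation of $m$ acts as additional noise.

## 5. Discussion

### 5.1. Scope of the results

Extended by zero outside $I$, the classes $\mathscr S$ with $d=1$ are convex and regular in Fan's sense. Theorem 4 therefore shows that the hypotheses of his general lower bound do not by themselves imply the matching upper bound. Theorem 2 supplies that bound under the additional conditions stated there.

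Our sharpness claim concerns (4.2). We do not claim that the decay assumption is the weakest possible, and we do not close the gap between the two sides of (4.3). The estimator uses $\mathscr M$, $B$, $b$ and $\alpha$, and the sequence $\eta_n$ comes from a diagonal argument.

The proofs of Theorems 3(ii) and 4 use responses that are two-valued or noiseless given $X$. Theorem 4 remains true if a joint Lebesgue density is required: carry out its constructions with $B/2$ in place of $B$ and add independent $N(0,B/2)$ errors.

### 5.2. Relation to other work

The closest general theory is that of Donoho and Liu (1991) and Donoho (1994), developed further by Armstrong and Kolesár (2018). It covers convex classes in white noise and in Gaussian regression with a fixed design. The kernel (4.1) and Lemma 2 below are due to Donoho. The lower bounds in Theorem 2 follow Fan (1993). We include their short proofs because our assumptions differ.

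Conditioning on the design and applying that theory does not yield Theorem 2. Almost surely, no two design points are mirror images. Any values with $|m(X_i)-m(0)|\le L|X_i|^\gamma$ can then be extended to a member of $\mathscr S$ by odd reflection about $(0,m(0))$. A conditional worst-case analysis thus loses the cancellation provided by the first constraint in (4.4). The bias of (2.3) is small only after averaging over the design, a phenomenon stressed by Robins and Ritov (1997).

Fan's theorem has been extended to higher polynomial orders and to boundary points by Fan, Gasser, Gijbels, Brockmann and Engel (1997) and Cheng, Fan and Marron (1997). Armstrong and Kolesár (2020) compute kernel efficiencies for Taylor and Hölder classes. Young (2026) bounds the minimax constant for Hölder-type classes of order at most two in every dimension. Young, Shah and Samworth (2026) study adaptation to the error distribution. These results concern particular smoothness classes.

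The equivalence with white noise in Brown, Cai, Low and Zhang (2002) requires smoothness throughout the design interval. Hirshberg and Wager (2021) and Kong (2025) treat convex classes under random design, for root-$n$ estimable functionals and under Donsker-type conditions. We impose no entropy condition.

Several of our tools come from semiparametric theory. Formula (2.3) has the augmented inverse weighting form of Robins, Rotnitzky and Zhao (1994). The weights (2.2) and (2.4) follow the higher-order corrections of Robins, Li, Tchetgen and van der Vaart (2008) and the sample splitting of Newey and Robins (2018).

Lower bounds based on correlated perturbations appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Kennedy, Balakrishnan, Robins and Wasserman (2024) localized them for conditional treatment effects, and our exponent $\nu$ at $\gamma=0$ has the same form as theirs. Hou and Li (2026) examine design smoothness in that problem. The decomposition of the design into connected components in Lemma 3 is used for variance estimation by Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

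## 6. Proofs

Throughout, $n$ is large and all bounds are uniform over the model. The letter $A$ denotes a constant that may change from line to line and does not depend on $n$ or $\eta$. Constants in $O(\cdot)$ may depend on $\eta$.

**LEMMA 1.** *Under the assumptions of Theorem 1, uniformly in $x\in V$ and $\psi\in L_2(V)$,*

$$|1-f(x)E\hat w(x)|=O(n^{-\alpha/d}),\qquad f(x)E\hat w(x)^2\le\frac{1+A\sqrt\eta}b,\qquad \operatorname{Var}\int_V\psi\hat w=O\Big(\frac{\|\psi\|^2}n\Big).$$

*For $\tilde w$, the three bounds are $O(\tilde\delta^\alpha)$, $O(1/(n\tilde\delta^d))$ and $O(\|\psi\|^2/n)$.*

**PROOF.** An estimate $\hat f$ of the form (2.1), with any bandwidth $\delta$, satisfies

$$|E\hat f-f|\le A\delta^\alpha,\qquad \operatorname{Var}\hat f(x)\le\frac A{N\delta^d},\qquad \operatorname{Var}\int_V\psi\hat f\le\frac{A\|\psi\|^2}N. \tag{6.1}$$

The first bound is Taylor's formula. The second uses $f\le c$, and the third uses $f\le c$ and Young's convolution inequality.

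We also need a rule for products. Let $F_1,F_2$ be independent random functions with $\operatorname{Var}\int_V\psi F_i\le k_i\|\psi\|^2$ for all $\psi$. Conditioning on $F_2$ gives

$$\operatorname{Var}\int_V\psi F_1F_2\le\Big\{k_1\sup_VEF_2^2+k_2\sup_V(EF_1)^2\Big\}\|\psi\|^2. \tag{6.2}$$

Put $g=E\hat f_1$, $z=1-\hat vg$ and $\bar z=\sup_V|z|$. Both $|E\check f-f(0)|$ and $\sup_V|g-f(0)|$ are $O(h^{(\alpha\wedge1)/2})$. In particular, $g\ge b/2$ on $V$.

The count that defines $\check f$ is binomial, with mean of order $nh^{d/2}\ge\sqrt n$. Hence $E|\check f-E\check f|^j=O(n^{-j/4})$ for every $j$. We also have

$$|z|\le(2/b)\big(|\check f-f(0)|+|g-f(0)|\big),$$

and therefore

$$E\bar z^{\,j}=O(n^{-\kappa j})\qquad\text{for every }j. \tag{6.3}$$

Moreover, $\bar z$ is bounded, because $\hat v\le2/b$.

Independence of the blocks gives

$$E(\hat w\mid\hat v)=\hat v\sum_{j=0}^Jz^j=\frac{1-z^{J+1}}g. \tag{6.4}$$

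The first assertion follows from (6.1), (6.3) and $\kappa(J+1)\ge\alpha/d$.

Next, $\operatorname{Var}\hat f_l(x)\le A\eta$. By Minkowski's inequality,

$$E(\hat w^2\mid\hat v)\le\hat v^2\Big\{\sum_{j=0}^J(\bar z^2+A\eta)^{j/2}\Big\}^2 .$$

The right side is bounded, and both $\bar z$ and $\hat v-1/f(0)$ tend to zero in probability. Since $f(x)/f(0)\to1$ uniformly on $V$ and $f(0)\ge b$, the second assertion follows.

Given $\hat v$, the factors in (2.2) are independent and have bounded second moments. Repeated use of (6.1) and (6.2) gives $\operatorname{Var}(\int_V\psi\hat w\mid\hat v)=O(\|\psi\|^2/n)$. By (6.4), the variance of the conditional mean is at most $A\|\psi\|^2E\bar z^{\,2J+2}=O(\|\psi\|^2/n)$. This proves the third assertion.

For $\tilde w$, write $\bar w=E\hat w$. Then

$$1-fE\tilde w=(1-f\bar w)^2+f\bar w^2(E\tilde f-f)=O(n^{-2\alpha/d}+\tilde\delta^\alpha)=O(\tilde\delta^\alpha).$$

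The second-moment bound follows from independence and (6.1). For the variance bound, apply (6.2) first to $\hat w\hat w'$, and then with $F_1=\tilde f$ and $F_2=\hat w\hat w'$. The large second moment of $\tilde f$ does not enter this application. $\square$

**PROOF OF THEOREM 1.** We have $E\Gamma\succeq3b\Gamma_0/4$, and $Nh^d$ grows like a power of $n$. By Bernstein's inequality, $P(\mathscr E^c)=O(n^{-j})$ for every $j$. Since $|m(0)|\le C^*$, this event contributes negligibly to the risk.

Express $\hat\ell-\ell$ in the basis $\mathbf z(x/h)$, and let $Z$ be the norm of its coefficient vector. Condition on a design in $\mathscr E$. The coefficient vector has covariance at most $B\Gamma^{-1}/(Nh^d)$. Because least squares is a projection, its mean $\theta$ satisfies $\theta^T\Gamma\theta\le\Omega(h)^2\Gamma_{11}$. Consequently,

$$E(Z^21_{\mathscr E})=O(\zeta^2). \tag{6.5}$$

Put $e=m-\hat\ell$. Then $|e(x)|\le\Omega(|x|)+AZ(1+|x|/h)^D$ on $I$. The bound on $K$ and the rapid decay of $H$ give, for every $j$,

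$$\int_I|Ke|\le A(\zeta+Z),\qquad \int_IK^2e^2\le\frac{A(\zeta+Z)^2}{h^d},\qquad \int_{I\setminus V}|Ke|=O\big((1+Z)n^{-j}\big). \tag{6.6}$$

Let $w$ be either $\hat w$ or $\tilde w$, and put

$$\chi=\sup_V|1-fEw|,\qquad \Lambda=\sup_VfEw^2 .$$

Let $T$ be the last term of (2.3), formed with $w$. On $\mathscr E$, the estimation error is

$$\Big\{a+\int_IKm-m(0)\Big\}+\Big\{T-\int_IKe\Big\}.$$

Now condition on the block that defines $\hat\ell$. The second bracket has mean

$$\int_VKe\,(fEw-1)-\int_{I\setminus V}Ke .$$

By (6.6), the absolute conditional bias is at most

$$\mu+A\chi(\zeta+Z)+O\big((1+Z)n^{-j}\big).$$

Conditioning further on $w$ shows that the conditional variance is at most

$$\frac\Lambda{n'}\int_VK^2(B+e^2)+\operatorname{Var}\int_VKef\,w\ \le\ \frac{\Lambda B\|K\|^2}{n'}+O\Big(\frac{(1+\Lambda)(\zeta+Z)^2}{nh^d}\Big).$$

Here we used (6.6) and Lemma 1 with $\psi=Kef$.

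Take expectations, using (6.5) and Minkowski's inequality for the squared bias. Then insert the bounds on $\chi$ and $\Lambda$ from Lemma 1. Since $n/n'\le1+A\eta$, $\|K\|^2=O(h^{-d})$ and $n^{-1/2}\le\zeta=O(1)$, we obtain (3.1) and (3.2). $\square$

**LEMMA 2** [Donoho (1994)]. *Under Conditions 1 and 2, the choice (4.1) satisfies*

$$\|\Delta\|=\varepsilon_n,\qquad \|K\|=\omega'(\varepsilon_n)\sim p\,\omega(\varepsilon_n)/\varepsilon_n,\qquad \mu\le(q+o(1))\,\omega(\varepsilon_n)/2 .$$

**PROOF.** Write $\varepsilon=\varepsilon_n$. Convexity of $\mathscr M$ makes $\omega$ concave. Hence $\varepsilon\omega'(\varepsilon)$ is at least $\{\omega(t\varepsilon)-\omega(\varepsilon)\}/(t-1)$ for $t>1$, and at most this quotient for $t<1$. Divide by $\omega(\varepsilon)$, let $\varepsilon\to0$, and then let $t\to1$. This gives $\varepsilon\omega'(\varepsilon)/\omega(\varepsilon)\to p$.

Every $g\in\mathscr M-\mathscr M$ satisfies

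$$g(0)\le\omega(\|g\|)\le\omega(\varepsilon)+\omega'(\varepsilon)(\|g\|-\varepsilon).$$

Taking $g=\Delta$ shows that $\|\Delta\|=\varepsilon$. Applying the inequality to $\Delta+t(g-\Delta)$ and letting $t\downarrow0$ gives

$$(g-\Delta)(0)\le\int_IK(g-\Delta).$$

Put $\Phi(m)=m(0)-\int_IKm$. The choices $g=m-m_0$ and $g=m_1-m$ yield $\Phi(m_0)\le\Phi(m)\le\Phi(m_1)$ for all $m\in\mathscr M$. Since $a=\Phi(\bar m)$,

$$\mu\le\Phi(\Delta)/2=\{\omega(\varepsilon)-\varepsilon\omega'(\varepsilon)\}/2 .\qquad\square$$

**PROOF OF THEOREM 2.** *Upper bound.* Lemma 2 and Condition 2(iii) give $|K(x)|\le Ah^{-d}H(x/h)$, so Theorem 1 applies. We have

$$U_n\asymp h^{2s}\asymp(nh^d)^{-1},\qquad n^{-\alpha/d}\asymp h^{\alpha/q}.$$

By (4.2) and boundedness, $\Omega(t)\le At^{\gamma_*}$ for all $t>0$. Dominated convergence and $\gamma_*<s$ then give $\zeta=o(h^{\gamma_*})$. It follows that $n^{-\alpha/d}\zeta=o(h^s)$ and $\zeta\to0$.

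For fixed $\eta$, (3.1) and Lemma 2 therefore bound the maximum risk by

$$\{q^2+(1+A\sqrt\eta)pq+o(1)\}\,\omega^2(\varepsilon_n)/4\le(1+A\sqrt\eta+o(1))U_n .$$

Letting $\eta_n$ decrease slowly enough along a sequence of fixed values gives the bound $(1+o(1))U_n$.

*Lower bounds.* Use the design $f_0$ and $N(0,B)$ errors. Let $m=\bar m+t\Delta/2$ on $I$, with $|t|\le1$, and let $m=0$ off $I$. Put

$$Q_n=\frac1{4B}\sum_{X_i\in I}\Delta(X_i)^2 .$$

Condition 2(iii) gives $\int_I\Delta^2f_0\sim b\varepsilon_n^2$, so $EQ_n\to p/q$. Also $\operatorname{Var}Q_n\le\sup\Delta^2\,EQ_n/(4B)\to0$.

Given the design, the experiment is that of observing $N(t,1/Q_n)$. Give $t$ a least favorable prior for the problem that defines $\xi_p$. The conditional Bayes risk is a bounded continuous function of $Q_n$, so its expectation tends to $q\xi_p$. Since $m(0)=\bar m(0)+t\omega(\varepsilon_n)/2$, we obtain $R(n,\mathscr M)\ge(\xi_p+o(1))U_n$.

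For an affine estimator, the conditional risk averaged over $t=\pm1$ is at least

$$\frac14\Big(\sum_{X_i\in I}W_i\Delta(X_i)-\omega(\varepsilon_n)\Big)^2+B\sum_{i=1}^nW_i^2\ \ge\ \frac{\omega^2(\varepsilon_n)}{4(1+Q_n)},$$

by the Cauchy–Schwarz inequality. Jensen's inequality gives $R_A(n,\mathscr M)\ge(1+o(1))U_n$. Neither lower bound uses (4.2). $\square$

**PROOF OF THEOREM 3.** Here $p=4/5$, $\gamma_*=(2-5\alpha)_+<\gamma$ and $\omega(\varepsilon)=(15/16)^{2/5}C^{1/5}\varepsilon^{4/5}$. Part (i) follows from Theorem 2.

For (ii), let $K_0(u)=\frac34(1-u^2)_+$ and let $h\asymp n^{-1/5}$ be Fan's bandwidth. Choose a nonzero smooth odd function $\phi$, supported in $1/2\le|u|\le1$, with $\int uK_0(u)\phi(u)\,du=0$. For a small fixed $\tau>0$, the model

$$f(x)=f_0(x)\{1+\tau h^\alpha\phi(x/h)\},\qquad Y=m(X)=\tau h^\gamma\phi(X/h)$$

belongs to $\mathscr F(\mathscr S)$ and has $m(0)=0$.

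Put $S_l=(nh)^{-1}\sum K_0(X_i/h)(X_i/h)^l$, and define $T_l$ in the same way with an extra factor $Y_i$. Computing means and variances gives $S_0\to b$ and $S_2\to b/5$ in probability, and

$$S_1=O_P(h^2),\qquad T_1=O_P(h^\gamma),\qquad T_0=b\tau^2h^{\alpha+\gamma}\int K_0\phi^2+O_P(h^{\gamma+2}).$$

Since $\alpha<2$, Fan's estimator equals

$$\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2+(nh)^{-4}}=h^{\alpha+\gamma}\Big(\tau^2\int K_0\phi^2+o_P(1)\Big).$$

This proves (ii). $\square$

The lower bounds in Theorem 4 rest on a testing inequality. Let $P_+$ and $P_-$ be mixtures of sample laws with $m(0)=r$ and $m(0)=-r$, and let $p_\pm$ be their densities. The Bayes risk for equal prior weights gives

$$R(n,\mathscr S)\ge2r^2\int\frac{p_+p_-}{p_++p_-}\ge r^2\{1-\mathrm{TV}(P_+,P_-)\}. \tag{6.7}$$

For $r>0$ and $t>0$, define

$$\varphi(x)=(r-C|x|^s/2)_+,\qquad h_r=(2r/C)^{1/s},\qquad \delta(t)=\Big(\frac r{Lt^\gamma}\Big)^{1/\alpha}.$$

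**LEMMA 3.** *There are constants $c_1,c_2>0$, not depending on $L$, with the following property. Let $r=r_n\to0$, and put*

$$\rho=\Big(\frac{c_1}{nr^2}\Big)^{1/d},\qquad \mathcal I=\int_{\rho/2\le|x|\le3h_r}\delta(|x|)^d\,dx .$$

*If $\rho<h_r$, $Lh_r^\gamma\le\sqrt B/4$ and $n^2r^2\mathcal I\le c_2$ for all large $n$, then $R(n,\mathscr S)\ge r^2/2$ for all large $n$.*

**PROOF.** No constant in this proof depends on $L$. We choose $c_1$ at the end. Since $\mathcal I\ge\rho^d\delta(\rho)^d/A$, we can then take $c_2\le c_1$ so small that

$$n\delta(\rho)^d\le c_1. \tag{6.8}$$

In particular, $\delta(\rho)/\rho\le r^{2/d}\to0$.

*Step 1: the designs.* Put $t_j=2^j\rho$ for those $j\ge0$ with $t_j<h_r$. Let $\delta_j=A_1\delta(t_j)$, where $A_1$ is fixed below. For each $j$, take a grid of cubes of side $\delta_j$ and keep those that meet the shell $t_j<|x|\le2t_j$.

Let $\psi$ be a smooth function with $0\le\psi\le1$, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. For a retained cube $Q$ with center $x_Q$ and side $\delta_Q$, put

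$$\psi_Q(x)=\psi\Big(\frac{x-x_Q}{\delta_Q}\Big)-\psi\Big(\frac{-x-x_Q}{\delta_Q}\Big).$$

For large $n$, we have $2\sqrt d\,\delta_j\le t_j/4$ for all $j$. The two terms then have disjoint supports, so $|\psi_Q|=1$ on $Q$. If $Q$ comes from shell $j$, the support of $\psi_Q$ lies in $3t_j/4\le|x|\le9t_j/4$. Each point therefore lies in at most $M$ supports, where $M$ depends only on $d$.

For independent uniform signs $\lambda_Q$, define

$$g_\lambda=a_0\sum_Q\lambda_Q\delta_Q^\alpha\psi_Q,\qquad f_\lambda=f_0(1+g_\lambda)=f_0+bg_\lambda .$$

The function $g_\lambda$ is odd, and $\sup|g_\lambda|\to0$. Each $\delta_Q^\alpha\psi_Q$ has bounded Hölder norm, so bounded overlap gives $\|g_\lambda\|_{(\alpha)}\le Aa_0$, with a constant independent of $A_1$. Fix $a_0>0$ so small that every $f_\lambda$ is an admissible density, and set $A_1=(\sqrt M/a_0)^{1/\alpha}$.

*Step 2: the regression functions.* Let $\Sigma(x)=E_\lambda g_\lambda(x)^2$. This function is even, and it is at least $a_0^2\delta_j^{2\alpha}$ on shell $j$. By the Cauchy–Schwarz inequality, $|g_\lambda|\le\sqrt{M\Sigma}$. Put

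$$u_\lambda=\varphi g_\lambda/\Sigma\quad\text{on }\rho<|x|\le h_r,\qquad u_\lambda=0\quad\text{elsewhere}.$$

On shell $j$ we have $|u_\lambda|\le r\sqrt M/(a_0\delta_j^\alpha)=Lt_j^\gamma$. Together with the location of the supports, this gives

$$|u_\lambda(x)|\le L|x|^\gamma,\qquad |g_\lambda(x)|\le\frac{Ar}{L|x|^\gamma}. \tag{6.9}$$

Since $u_\lambda$ is odd, the functions $m=\sigma(\varphi-u_\lambda)$, $\sigma=\pm1$, belong to $\mathscr S$. They satisfy $m(0)=\sigma r$ and $|m|\le\sqrt B/2$.

Given $X=x$, let $Y=y\sqrt B$ with probability $\{1+ym(x)/\sqrt B\}/2$, for $y=\pm1$. This response has mean $m(x)$ and variance at most $B$. Let $P_\sigma$ be the law of the sample, averaged over $\lambda$. The design has the same law under $P_+$ and $P_-$.

*Step 3: one cluster.* Join two design points if they lie in the support of a common $\psi_Q$, and call the connected components *clusters*. Different clusters involve disjoint sets of signs. The conditional law of the responses given the design therefore factors over clusters.

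For a cluster $x_1,\dots,x_k$ and $y\in\{\pm1\}^k$, put

$$\varphi_i=\frac{y_i\varphi(x_i)}{\sqrt B},\qquad u_i=\frac{y_iu_\lambda(x_i)}{\sqrt B},\qquad \Pi=\prod_{i=1}^k(1+g_\lambda(x_i)).$$

Then $\Pi\ge2^{-k}$, and the conditional probability of $y$ is

$$p_\sigma(y)=\frac{2^{-k}E_\lambda\big[\Pi\prod_i\{1+\sigma(\varphi_i-u_i)\}\big]}{E_\lambda\Pi}\ \ge\ 4^{-k}.$$

Deleting the $\varphi_i$ changes this expression by at most $A^kr$. After the deletion, $p_+(y)-p_-(y)$ becomes $2^{-k}E_\lambda(\Pi F)/E_\lambda\Pi$, where

$$F=\prod_i(1-u_i)-\prod_i(1+u_i).$$

As $F$ is odd in $\lambda$, we have $E_\lambda(\Pi F)=E_\lambda\{(\Pi-1)F\}$. The norms of joined points differ by a factor of at most $3$, so those within the cluster differ by a factor of at most $3^k$. By (6.9),

$$|(\Pi-1)F|\le A^k\max_i|g_\lambda(x_i)|\,\max_i|u_i|\le A^kr .$$

Hence $|p_+(y)-p_-(y)|\le A^kr$. The chi-square divergence of the cluster, and so its Kullback–Leibler divergence, is at most $A^kr^2$.

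A single-point cluster with $|x|>\rho$ has divergence zero, because

$$E_\lambda\{(1+g_\lambda(x))(\varphi(x)-u_\lambda(x))\}=\varphi(x)-E_\lambda\{g_\lambda(x)u_\lambda(x)\}=0 .$$

*Step 4: counting clusters.* The set of points that can be joined to $x$ has volume at most $A\min\{\delta(|x|),\delta(\rho)\}^d$. It is empty unless $\rho/2\le|x|\le3h_r$. Any $k$ design points have joint density at most $c^k$.

Fix a tree on $k\ge2$ labeled observations. Integrating out leaves until one edge remains shows that all its edges are present with probability at most $A^k\delta(\rho)^{d(k-2)}\mathcal I$. There are $\binom nkk^{k-2}\le(en)^k$ such trees, and every cluster of size $k$ is spanned by one. Consequently,

$$\mathrm{KL}(P_+,P_-)\le Anr^2\rho^d+n^2r^2\mathcal I\sum_{k\ge2}A^k\{n\delta(\rho)^d\}^{k-2}.$$

By (6.8), this is at most $1/2$ when $c_1$ is small enough. Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$, and (6.7) completes the proof. $\square$

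**PROOF OF THEOREM 4.** For either formula in (ii), the inequality $\nu<p$ rearranges to $\gamma<s-\alpha/q$. It therefore holds when $\gamma<\gamma_*$.

*Upper bounds.* Take $a=0$, and let $K$ be the uniform density on $|x|\le h$. The first constraint in (4.4) gives $\mu\le Ch^s/2$. Also $\zeta^2=O(h^{2\gamma}+1/(nh^d))$. By (3.1), the risk of $\hat m$ is

$$O\Big(h^{2s}+n^{-2\alpha/d}h^{2\gamma}+\frac1{nh^d}\Big).$$

If $\gamma=\gamma_*$, take $h^d=n^{-q}$ to obtain $O(n^{-p})$. If $\alpha\le\gamma<\gamma_*$, take $h^d=n^{\nu-1}$. The last two terms then equal $n^{-\nu}$, and the first is at most $n^{-p}$.

If $\gamma<\min(\alpha,\gamma_*)$, use $\tilde m$ with

$$h=n^{-\nu/(2s)},\qquad \tilde\delta=h^{(s-\gamma)/\alpha}.$$

Then $h^d\ge n^{-q}$ and $h^d\tilde\delta^d=n^{\nu-2}$. It follows that $n^{-2}\le\tilde\delta^d\le n^{-1}$ and $\zeta=O(h^\gamma)$. Each term of (3.2) is therefore $O(n^{-\nu})$.

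*Lower bounds in (ii).* Decreasing $L$ shrinks the class, so we may assume $L\le\sqrt B/4$. Take $r=\tau n^{-\nu/2}$, with an extra factor $(\log n)^{-\nu/4}$ if $\gamma=\alpha$. Since $\nu<p$, we have $\rho/h_r\to0$. Integration in polar coordinates gives

$$n^2r^2\mathcal I\le A\times\begin{cases}(n^{\alpha+\gamma}r^{2\gamma+d})^{1/\alpha},&\gamma>\alpha,\\[2pt] n^2r^{4/\nu}\log n,&\gamma=\alpha,\\[2pt] n^2r^{4/\nu},&\gamma<\alpha.\end{cases}$$

In each case the right side is a constant times a positive power of $\tau$. Lemma 3 applies when $\tau$ is small.

*Lower bounds in (i).* The bound $R(n,\mathscr S)\ge(\xi_p+o(1))U_n$ was proved with Theorem 2. Fix an arbitrarily large $\tau$ and put $r=\tau n^{-p/2}$. Since $U_n\asymp n^{-p}$ does not depend on $L$, it suffices to show that $R(n,\mathscr S)\ge r^2/2$ for all large $n$, once $L$ is large enough. Below, $A_\tau$ denotes a constant that may depend on $\tau$ but not on $L$.

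Suppose first that $\gamma=\gamma_*>0$. Both $\rho$ and $h_r$ are constant multiples of $n^{-q/d}$, and $\rho<h_r$ for large $\tau$. Since $q\gamma/d=p/2-\alpha/d$,

$$\delta(\rho/2)^d\le\frac{A_\tau L^{-d/\alpha}}n,\qquad n^2r^2\mathcal I\le A_\tau L^{-d/\alpha}.$$

Also $Lh_r^\gamma\to0$ for fixed $L$. Lemma 3 therefore applies when $L$ is large.

Now suppose that $\gamma=\gamma_*=0$. Partition $\{x\in I:x_1>0\}$ into finitely many Borel cells of volume at most $n^{-3}$. On each cell let $u$ be a random constant, drawn independently from the density

$$\pi_L(y)=L^{-1}\cos^2\{\pi y/(2L)\},\qquad |y|\le L .$$

Extend $u$ to an odd function that vanishes on $\{x_1=0\}$ and off $I$. Use the design $f_0$, and let $Y=m(X)$ with $m=\sigma\varphi+u$, $\sigma=\pm1$. These models belong to $\mathscr F(\mathscr S)$ and have $m(0)=\sigma r$.

Two design points fall in the same cell, or in mirror cells, with probability $O(1/n)$. Each mixture is therefore within total variation $O(1/n)$ of the i.i.d. model in which, for $X\in I$, the response is $\sigma\varphi(X)$ plus independent noise of density $\pi_L$.

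Since $\int\{(\sqrt{\pi_L})'\}^2=\pi^2/(4L^2)$, the squared Hellinger distance between these two i.i.d. samples is at most

$$n\pi^2L^{-2}\int\varphi^2f_0\le A_\tau L^{-2}.$$

For large $L$ and $n$, the two mixtures are thus within total variation $1/2$. Inequality (6.7) gives $R(n,\mathscr S)\ge r^2/2$. $\square$
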